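# Unbiased Low-Rank Sampling with Memory: Optimal Moment Growth and Finite Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear iteration becomes cheaper when its matrix is replaced by unbiased random matrices of low rank, but the moments of the iterates may then diverge. Liu (2026) found the smallest mean-square growth factor under independent sampling and asked what can be achieved with limited information about earlier samples. We answer this question for two kinds of information constraint and for every moment of order $1<p\le2$. If the sampler may use its recent history freely and the older history has bounded maximal leakage, the optimal factor is given by an explicit power sum of eigenvalue moduli. If the older history is summarized by one of $m$ states, it is given by an entropy formula. Both optima are always attained. They follow from finite-horizon bounds that hold for any sequence of mean matrices and are tight up to a factor depending only on the dimension. For independent sampling in mean square, we obtain the exact optimum at every horizon.

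## 1. Introduction

The cost of an iteration $x_{k+1}=Ax_k$ with a dense $A\in\mathbb R^{d\times d}$ is of order $d^2$ per step. It falls to order $dr$ if one applies instead a factored random matrix $R_k$ of rank at most $r$. When $R_k$ has conditional mean $A$ given the past, the iterates $x_{k+1}=R_kx_k$ keep the correct expectation. Their higher moments, however, can grow much faster than those of the deterministic iteration.

For independent samples, Liu (2026, Theorem 4.1 and Appendix C.4) proved that the best growth factor of $\mathbb E\|x_k\|^2$ is

$$
\max\Big\{\rho(A)^2,\ \frac1r\sum_{i=1}^d|\lambda_i(A)|^2\Big\}.\tag{1.1}
$$

For example, take $A=\alpha I_3$ and $r=1$. Keeping one uniformly chosen coordinate and tripling it gives the optimal factor $3\alpha^2$. A sampler that remembers its last choice can do better. It knows that the other two coordinates are zero, so it can keep the same coordinate once more at almost no cost. Making a fresh choice only every second step brings the factor arbitrarily close to $\sqrt3\,\alpha^2$.

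Could a cleverer use of the past do better still? We ask two questions: 1) what is the best growth factor under a given limit on memory, and 2) how small can the moment be after a given number of steps? The samples may be arbitrary matrices of rank at most $r$. Their laws may depend on time, but not on $x_0$.

To limit memory, we let the sampler use its last $L-1$ steps freely, and we require the law of $R_k$ given the older history to be at most $M$ times a fixed probability measure. Independence is the case $L=M=1$. For $1<p\le2$ and $t=p/(p-1)$, we prove that the optimal growth factor of $\mathbb E\|x_k\|^p$ is

$$
\max\Big\{\rho(A)^p,\ \Big(\frac1{Mr}\sum_{i=1}^d|\lambda_i(A)|^{Lt}\Big)^{(p-1)/L}\Big\}.\tag{1.2}
$$

Formula (1.1) is the case $p=2$, $L=M=1$. Recent memory raises the exponent in the power sum, while information about the older history multiplies the rank. In particular, the factor $\sqrt3\,\alpha^2$ above is optimal. The range of $p$ cannot be extended upward: (1.2) fails for every $p>2$.

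To reach (1.2), we first treat a finite horizon and allow the mean $A_k$ to change at each step. The answer depends on the singular values $\sigma_i$ of the product $A_{n-1}\cdots A_0$. For independent samples in mean square it is exact:

$$
\inf\ \sup_{\|x_0\|=1}\mathbb E\|x_n\|^2=\max\Big\{\sigma_1^2,\ \Big(\frac1r\sum_{i=1}^d\sigma_i^{2/n}\Big)^n\Big\}.\tag{1.3}
$$

We then turn to samplers with $m$ internal states. They satisfy our constraint with $M=m$, but need not reach (1.2). We determine their optimal factor as well. For $A=\alpha I_3$, $r=1$ and two states, it is $2^{2/3}\alpha^2$ in mean square.

## 2. Related work

The one-step problem of unbiased low-rank approximation in Frobenius error was solved by Benzing et al. (2019); see also Barnes et al. (2025). Bakong et al. (2026) use such approximations in backpropagation. These constructions select singular components with prescribed probabilities, which can be done by systematic sampling (Madow, 1949). Our samplers select the singular components of a whole product.

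The closest work is Liu (2026). Besides (1.1), it characterizes when one fixed law is optimal and bounds the $n$-step moment below by the $n$th power of (1.1). It also shows that a two-state Markov sampler beats (1.1) for $A=\alpha I_2$. Finite horizons and information constraints are the two directions it leaves open. We take three ideas from that paper: bounding moments through the mean range projection of a sample (its Lemma A.2), restoring unbiasedness by rare samples that annihilate the current iterate (its Appendix C.4), and, in Proposition 5.4, shrinking Jordan links.

Our remaining tools are classical. Lemma 3.1 uses the interpolation method of Stein (1956). The common upper bound in Lemma 5.1 is the supremum in the spectral order of Olson (1971). For a fixed rank-one law, the lower bound in (1.2) is closely related to the eigenvalue inequality for $t$-summing operators of Johnson et al. (1979). The logarithm of the least admissible $M$ is the maximal leakage of Issa et al. (2018). At rank one, our finite-state formula involves the largest entropy of an $m$-valued function of a random variable, studied by Cicalese et al. (2017).

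## 3. Moment bounds and sampling

We first state the constraints. We then give a general lower bound and a general construction, which Sections 4 and 5 match to each other.

### 3.1 Limiting the use of the past

Fix $1<p\le2$, $t=p/(p-1)$, integers $1\le r\le d$ and $L\ge1$, and matrices $A_0,A_1,\ldots\in\mathbb R^{d\times d}$. Unmarked norms are Euclidean, $[s]=\{1,\dots,s\}$, and eigenvalues are listed with algebraic multiplicity in order of decreasing modulus.

A *sampler* consists of a filtration $(\mathcal F_k)$, trivial for $k\le0$, and $\mathcal F_{k+1}$-measurable real matrices $R_k$ such that

$$
\mathbb E[R_k\mid\mathcal F_k]=A_k,\qquad \operatorname{rank}R_k\le r\quad\text{a.s.}
$$

The matrices $R_k$ and $R_k\cdots R_0$ are assumed integrable. Let $\mu_k$ be the conditional law of $R_k$ given $\mathcal F_{k+1-L}$. We consider two classes of samplers.

- **Bounded leakage.** For real $M\ge1$, the class $\mathcal D_M$ requires deterministic probability measures $\nu_k$ with $\mu_k\le M\nu_k$ almost surely.
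- **Finitely many states.** For an integer $m\ge1$, the class $\mathcal S_m$ requires each $\mu_k$ to lie almost surely in a deterministic set of at most $m$ laws, which may depend on $k$.

Averaging the $m$ laws shows that $\mathcal S_m\subseteq\mathcal D_m$. For $L=1$, the class $\mathcal S_1=\mathcal D_1$ consists of the independent samplers. Also for $L=1$, the class $\mathcal S_m$ contains every *$m$-state machine*: a sampler that starts in a fixed state and draws $R_k$, together with its next state, from a law determined by $k$ and its current state.

Write $v_n=\sup_{\|x_0\|=1}\mathbb E\|x_n\|^p$. For a class $\mathcal C$, define

$$
V_n(\mathcal C)=\inf_{\mathcal C}v_n,\qquad q(\mathcal C)=\inf_{\mathcal C}\ \limsup_{n\to\infty}v_n^{1/n}.
$$

The first infimum is over samplers for the steps $0,\dots,n-1$. At a given horizon $n\ge1$, we use the notation

$$
\Psi=A_{n-1}\cdots A_0,\quad s=\operatorname{rank}\Psi,\quad N=\lceil n/L\rceil,\quad a_i=\sigma_i(\Psi)^{t/N}.\tag{3.1}
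$$

### 3.2 What the range of a sample forces

A random vector confined to a small random subspace must sometimes be long in order to have a prescribed mean. The next lemma measures this effect by the mean projection onto the subspace.

**Lemma 3.1 (Mean, range, and $p$th moment).** *Let $\Pi$ be a random orthogonal projection and $\xi$ an integrable random vector with $\Pi\xi=\xi$ almost surely. If $C\succ0$ and $\mathbb E\Pi\preceq C$, then*

$$
\|C^{-1/t}\,\mathbb E\xi\|^p\le\mathbb E\|\xi\|^p .
$$

We apply the lemma once every $L$ steps, going backward from the horizon. Each application contributes one matrix $C^{-1/t}$, and all of these collect on the left of $\Psi$. Let $\Pi(B)$ denote the orthogonal projection onto the range of $B$.

**Proposition 3.2 (Lower bound for a product).** *Fix a sampler and a set $\mathcal K$ of positive definite matrices. Suppose that for every $k$ and every deterministic $F\in\mathbb R^{d\times d}$, some deterministic $C\in\mathcal K$ satisfies*

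$$
\int\Pi(FR)\,\mu_k(dR)\preceq C\quad\text{a.s.}\tag{3.2}
$$

*Then every probability vector $w_1\ge\dots\ge w_s\ge0$ satisfies*

$$
v_n^{1/(N(p-1))}\ \ge\ \inf_{C\in\mathcal K}\ \prod_{i=1}^s\Big(\frac{a_i}{\lambda_i(C)}\Big)^{w_i}.\tag{3.3}
$$

Both statements are proved in Appendix A.1.

### 3.3 Building a sampler from random subsets

Divide the $n$ steps into $N$ consecutive blocks of length $L$, the last possibly shorter. At the start of each block, the sampler decides which singular components of $\Psi$ to keep.

A *selection scheme* is a sequence of random sets $J_b,S_b\subseteq[s]$, $1\le b\le N$, together with numbers $\pi_{b,i}\in(0,1]$, such that:

1. $J_1=[s]$, and $J_{b+1}$ is a function of $(b,J_b,S_b)$ that contains $J_b\cap S_b$;
2. given all earlier sets, the law of $S_b$ depends only on $b$ and $J_b$;
3. $|S_b|\le r$, and $\mathbb P(i\in S_b\mid J_b)=\pi_{b,i}$ whenever $i\in J_b$.

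Here $S_b$ lists the components kept in block $b$, and $J_b$ is the sampler's record of which components may still be present. Property 1 gives $S_1\cap\dots\cap S_{b-1}\subseteq J_b$. Hence component $i$ is kept in all blocks with probability

$$
P_i=\prod_{b=1}^N\pi_{b,i}.
$$

To draw the sets we use systematic sampling: any numbers in $[0,1]$ with sum at most the integer $r$ are the inclusion probabilities of a random set of size at most $r$ (Madow, 1949; Liu, 2026, Lemma A.3).

**Proposition 3.3 (Sampling construction).** *For every selection scheme and $0<\varepsilon<1$, there is a sampler with finitely many outcomes such that*

$$
v_n\le(1-\varepsilon)^{-n(p-1)}\,d^{1-p/2}\,\max_{i\le s}\big(a_i^N/P_i\big)^{p-1}.\tag{3.4}
$$

*If every $J_b$ takes at most $m$ values, the sampler belongs to $\mathcal S_m$, and for $L=1$ it is an $m$-state machine. If, for every $b$, the conditional laws of $S_b$ are at most $M'$ times one probability measure, it belongs to $\mathcal D_{M'+2^d\varepsilon}$.*

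The proof is in Appendix A.2. When $s=0$, all sets are empty and the construction gives $v_n=0$ in every class. We therefore assume $s\ge1$ in the finite-horizon proofs below.

## 4. Optimal Moment Growth

For $a\in[0,\infty)^d$, put

$$
\Gamma_M(a)=\max\Big\{\max_ia_i,\ \frac1{Mr}\sum_ia_i\Big\}.
$$

We show that this function determines the optimum in $\mathcal D_M$.

### 4.1 Singular-value lower bounds

Since $\mathbb Ex_n=\Psi x_0$, Jensen's inequality gives $v_n\ge\sigma_1(\Psi)^p=a_1^{N(p-1)}$.

For a sampler in $\mathcal D_M$, the left side of (3.2) is at most

$$
M\int_{\operatorname{rank}R\le r}\Pi(FR)\,\nu_k(dR),
$$

which has trace at most $Mr$. So for any $\delta>0$ we may take $\mathcal K=\{C\succ0:\operatorname{tr}C\le Mr+\delta\}$. Choose $w_i=a_i/\sum_ja_j$. The weighted arithmetic–geometric mean inequality gives

$$
\prod_{i\le s}\Big(\frac{\lambda_i(C)}{a_i}\Big)^{w_i}\le\frac{\operatorname{tr}C}{\sum_ja_j}.
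$$

Insert this in (3.3) and let $\delta\downarrow0$. Together, the two bounds yield

$$
v_n\ge\Gamma_M(a)^{N(p-1)}.
$$

### 4.2 Selections that approach the bounds

For $M=1$, take $J_b=[s]$ and $\pi_{b,i}=a_i/\Gamma_1(a)$ in every block. These probabilities are at most one and have sum at most $r$. They give $a_i^N/P_i=\Gamma_1(a)^N$.

For $M>1$, fix $1<M'<M$ and put $\pi_i=a_i/\Gamma_{M'}(a)$. In the first block, take $S_1=\{I\}$ with $I$ uniform on $[s]$, and set $J_b=\{I\}$ from then on. The numbers $\pi_i/M'$ have sum at most $r$, so they are the inclusion probabilities of a law $\nu$ on sets of size at most $r$. Given $J_b=\{i\}$, draw $S_b$ with the following density with respect to $\nu$:

$$
S\longmapsto
\begin{cases}
M',& i\in S,\\[2pt]
\dfrac{1-\pi_i}{1-\pi_i/M'},& i\notin S.
\end{cases}
$$

This density integrates to one, is at most $M'$, and selects $i$ with probability $\pi_i$. Thus $P_i=\pi_i^{N-1}/s$, and

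$$
a_i^N/P_i\le d\,\Gamma_{M'}(a)^N.
$$

### 4.3 The optimal factor and stability

Apply Proposition 3.3 to these schemes, letting $\varepsilon\downarrow0$ and then $M'\uparrow M$. With Section 4.1, this proves the finite-horizon result.

**Theorem 4.1 (Finite horizons).** *For all real matrices $A_0,\dots,A_{n-1}$ and all $M\ge1$, with $a$ and $N$ as in (3.1),*

$$
\Gamma_M(a)^{N(p-1)}\le V_n(\mathcal D_M)\le d^{p/2}\,\Gamma_M(a)^{N(p-1)}.
$$

*For $M=1$, the factor $d^{p/2}$ may be replaced by $d^{1-p/2}$. In particular, for $p=2$,*

$$
V_n(\mathcal D_1)=\max\Big\{\sigma_1(\Psi)^2,\ \Big(\frac1r\sum_i\sigma_i(\Psi)^{2/N}\Big)^N\Big\}.
$$

The case $L=1$ of the last formula is (1.3). For a constant mean $A$, the numbers $a_i$ converge to $|\lambda_i(A)|^{Lt}$, which leads to our main result.

**Theorem 4.2 (Optimal moment growth).** *Let $A_k=A\in\mathbb R^{d\times d}$ for all $k$. For every $1<p\le2$, $1\le r\le d$, $L\ge1$ and $M\ge1$,*

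$$
q(\mathcal D_M)=\max\Big\{\rho(A)^p,\ \Big(\frac1{Mr}\sum_{i=1}^d|\lambda_i(A)|^{Lt}\Big)^{(p-1)/L}\Big\}.
$$

*The infimum is attained by a sampler in which each $R_k$ takes finitely many values.*

Appendix A.3 contains the passage to the limit and the proof of attainment.

It follows that some sampler in $\mathcal D_M$ has exponentially decaying $p$th moments if and only if

$$
\rho(A)<1\qquad\text{and}\qquad\sum_i|\lambda_i(A)|^{Lt}<Mr.
$$

When $\rho(A)<1$, the least sufficient rank is therefore $\big\lfloor M^{-1}\sum_i|\lambda_i(A)|^{Lt}\big\rfloor+1$.

The restriction $p\le2$ is necessary. Let $p>2$, $A=I_d$ and $r=L=M=1$, so that the formula would give $d^{p-1}$. Take $R=\zeta\zeta^\top$ with $\zeta$ uniform on $\{-1,1\}^d$. Then $\mathbb ER=I_d$, and Khintchine's inequality gives

$$
\mathbb E\|Rx\|^p=d^{p/2}\,\mathbb E|\zeta^\top x|^p\le K_p\,d^{p/2}\|x\|^p,
$$

where $K_p$ depends only on $p$. For large $d$, this factor is smaller than $d^{p-1}$.

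### 4.4 Numerical illustration: a Jordan block

Let $A=\begin{pmatrix}0.6&4\\0&0.6\end{pmatrix}$, with $p=2$ and $r=L=M=1$. The optimal factor is $q=0.72$. The optimal fixed law given by Liu (2026, Appendix C.3) has $\mathbb E\|x_n\|^2=q^n+32nq^{n-1}$ from $x_0=e_2$. At $n=3$ this is about $50.14$.

The singular values of $A^n$ are $0.6^ne^{\pm\eta_n}$, where $\sinh\eta_n=10n/3$. By (1.3), the best independent schedule for horizon $n$ has

$$
V_n=\big(q\cosh(2\eta_n/n)\big)^n.
$$

Thus $V_3\approx19.81$. Since $\eta_n=O(\log n)$, we also have $V_n/q^n\to1$, so a schedule designed for the horizon avoids the linear prefactor.

## 5. When Finitely Many States Suffice

### 5.1 A rank-one example

Take $A=I_3$, $p=2$ and $r=L=1$. A two-state machine can record whether the surviving coordinate lies in $\{1,2\}$ or in $\{3\}$. The first two coordinates then grow by the factor $2$ per step in mean square, and the third by the factor $1$. If each coordinate is the isolated one for a third of the time, all three grow by $2^{2/3}$.

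This is larger than the value $3/2$ for $\mathcal D_2$. To show that it is optimal for two states, we need a finer description of the set $\mathcal K$ in Proposition 3.2.

### 5.2 How the states constrain the ranges

Let $\mathcal P_m$ be the set of $\pi\in(0,1]^d$ for which $[d]$ can be split into $m$ groups, possibly empty, each with $\pi$-sum at most $r$. These are the selection probabilities available when each state is responsible for one group of coordinates.

A general sampler may use unrelated bases in different states. The next lemma shows that this gives it no advantage.

**Lemma 5.1 (A common upper bound).** *Let $0\preceq G_j\preceq I_d$ and $\operatorname{tr}G_j\le r$ for $1\le j\le m$. For every $\delta>0$, there is $C\succ0$ such that $C\succeq G_j$ for all $j$ and*

$$
(1+\delta)^{-1}\big(\lambda_1(C),\dots,\lambda_d(C)\big)\in\mathcal P_m.
$$

The proof is in Appendix B.1.

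### 5.3 The complete finite-state formula

For a probability vector $w$ on $[d]$ and $a\in[0,\infty)^d$, define

$$
h_m(w)=\inf_{\pi\in\mathcal P_m}\sum_iw_i\log\frac1{\pi_i},
\qquad
\Lambda_m(a)=\sup_w\ e^{h_m(w)}\prod_ia_i^{w_i},
$$

with $0^0=1$. Note that $0\le h_m\le\log d$. For $r=1$, the best $\pi$ is proportional to $w$ within each group. Hence, in terms of Shannon entropy,

$$
h_m(w)=\min_{f:[d]\to[m]}H\big(X\mid f(X)\big),\qquad X\sim w.
$$

This is the uncertainty about the surviving component that remains once the state is known.

Lemma 5.1 and Proposition 3.2 bound the moment below in terms of $\Lambda_m$. Alternating between several groupings, as in Section 5.1, gives the matching upper bound.

**Theorem 5.2 (Optimal growth with $m$ states).** *For all real matrices $A_0,\dots,A_{n-1}$, with $a$ and $N$ as in (3.1),*

$$
\Lambda_m(a)^{N(p-1)}\le V_n(\mathcal S_m)\le d^{d+1}\,\Lambda_m(a)^{N(p-1)}.\tag{5.1}
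$$

*If $A_k=A$ for all $k$, then*

$$
q(\mathcal S_m)=\Lambda_m\big(|\lambda_1(A)|^{Lt},\dots,|\lambda_d(A)|^{Lt}\big)^{(p-1)/L}.\tag{5.2}
$$

*This value is attained by a sampler in which each $R_k$ takes finitely many values. For $L=1$, all these statements also hold for the class of $m$-state machines.*

The next corollary compares (5.2) with the closed form of Theorem 4.2.

**Corollary 5.3 (Comparison with bounded leakage).** *Let $a\in[0,\infty)^d$.*

1. *If $[d]$ splits into $m$ groups with $a$-sums at most $\ell$, then $\Gamma_m(a)\le\Lambda_m(a)\le\max\{\max_ia_i,\ \ell/r\}$.*
2. *If $\sum_ia_i\ge mr\max_ia_i>0$, then $\Lambda_m(a)=\Gamma_m(a)$ if and only if $[d]$ splits into $m$ groups with equal $a$-sums.*
3. *If $d_1,\dots,d_m\in\{\lfloor d/m\rfloor,\lceil d/m\rceil\}$ have sum $d$, then $\Lambda_m(1,\dots,1)=\prod_j\max\{1,d_j/r\}^{d_j/d}$.*

Both results are proved in Appendix B.2. By part 1, $d$ states and rank one suffice to reach the deterministic factor $\rho(A)^p$ for every $A$. By part 3, the factor $2^{2/3}$ of Section 5.1 is optimal.

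### 5.4 Machines that do not depend on time

The optimal machines above change their rules over time. Fixed rules achieve nearly the same rank threshold.

**Proposition 5.4 (Fixed rules).** *Let $A_k=A$, and suppose that $p=2$ or that $A$ has real spectrum. Split the eigenvalues into $m$ groups, keeping each conjugate pair together, and let $\ell$ be the largest group sum of $|\lambda_i(A)|^t$. For every $c>\max\{\rho(A)^t,\ell/r\}$, some $m$-state machine with time-independent, finitely supported rules has growth factor at most $c^{p-1}$.*

The proof is in Appendix B.3. For $m=1$, it shows that a single law, used repeatedly, comes arbitrarily close to (1.2) with $L=M=1$ under these hypotheses.

Now let $p=2$, $\rho(A)<1$ and $\mathcal E=\sum_i|\lambda_i(A)|^2$. Placing each real eigenvalue or conjugate pair in the currently lightest group gives $\ell<\mathcal E/m+2$. Together with Theorem 4.2, this shows that the least rank $r_{\min}$ allowing mean-square exponential stability with $m$ states satisfies

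$$
\lfloor\mathcal E/m\rfloor+1\le r_{\min}\le\lfloor\mathcal E/m\rfloor+3,
$$

whether or not the rules may depend on time.

### 5.5 Numerical illustration: kinds of memory

Table 1 evaluates the formulas for $A=\sqrt{0.6}\,I_3$, $r=1$ and $p=2$.

**Table 1.** Optimal mean-square growth factors.

| Constraint | Optimal factor | Stable |
|---|---|---|
| Independent samples | $0.6\cdot3=1.8$ | no |
| $L=2$, $M=1$ | $0.6\cdot3^{1/2}\approx1.039$ | no |
| $L=1$, two states | $0.6\cdot2^{2/3}\approx0.952$ | yes |
| $L=1$, $M=2$ | $0.6\cdot3/2=0.9$ | yes |
| $L=3$, $M=1$ | $0.6\cdot3^{1/3}\approx0.865$ | yes |
| $L=1$, three states | $0.6$ | yes |

## 6. Conclusion and Discussion

We determined the optimal growth of all moments of order $1<p\le2$ for unbiased low-rank sampling, under bounded leakage and under finite-state memory. The same argument determines the finite-horizon optimum for arbitrary means up to a factor depending only on the dimension. In mean square with $M=1$, it determines that optimum exactly.

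Two questions are not settled here. For $p>2$, we showed that the formula fails but did not find its replacement. For machines with time-independent rules, Theorem 5.2 and Proposition 5.4 give lower and upper bounds that do not always coincide.

## Appendix A. Proofs of the core results

### A.1 The lower bound

**Proof of Lemma 3.1.** The claim is trivial if $\mathbb E\|\xi\|^p$ is zero or infinite, so scale it to one. Let $\omega=\xi/\|\xi\|$ when $\xi\ne0$. Fix a real unit vector $u$. On the strip $0\le\operatorname{Re}z\le1$, define

$$
f(z)=\mathbb E\Big[\mathbf 1_{\{\xi\ne0\}}\,\|\xi\|^{p(1-z/2)}\;\omega^\top C^{-z/2}u\Big].
$$

The integrand is bounded on the strip by a constant times $1+\|\xi\|^p$. Hence $f$ is bounded and continuous on the strip and holomorphic inside it.

If $\operatorname{Re}z=0$, then $C^{-z/2}$ is unitary, so $|f(z)|\le1$.

If $\operatorname{Re}z=1$, the vector $y=C^{-z/2}u$ satisfies $y^*Cy=1$. Since $\omega$ is a unit vector in the range of $\Pi$, we have $|\omega^\top y|^2\le y^*\Pi y$. Cauchy–Schwarz gives

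$$
|f(z)|^2\le\mathbb E\|\xi\|^p\cdot y^*(\mathbb E\Pi)y\le1.
$$

By the three-lines theorem, $|f(2/t)|\le1$; this uses $t\ge2$. Since $p(1-1/t)=1$, we have $f(2/t)=u^\top C^{-1/t}\mathbb E\xi$. Taking the supremum over $u$ proves the lemma. ∎

**Proof of Proposition 3.2.** Put $n_0=0$ and $n_b=n-(N-b)L$ for $1\le b\le N$. Let $B_b=A_{n_b-1}\cdots A_{n_{b-1}}$. Conditional unbiasedness gives

$$
\mathbb E[x_{n_b}\mid\mathcal F_{n_{b-1}}]=B_bx_{n_{b-1}}.
$$

The law $\mu_{n_b-1}$ is the conditional law of $R_{n_b-1}$ given $\mathcal F_{n_{b-1}}$. Indeed, $n_b-L=n_{b-1}$ for $b\ge2$, while for $b=1$ both $\mathcal F_{n_1-L}$ and $\mathcal F_0$ are trivial.

Define deterministic matrices backward from $F_N=I$. Given $F_b$, choose $C_b\in\mathcal K$ by (3.2) with $F=F_b$ and $k=n_b-1$, and set

$$
F_{b-1}=C_b^{-1/t}F_bB_b.
$$

These choices do not depend on $x_0$. The vector $F_bx_{n_b}$ lies in the range of $F_bR_{n_b-1}$. Apply Lemma 3.1 conditionally on $\mathcal F_{n_{b-1}}$ and take expectations:

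$$
\mathbb E\|F_bx_{n_b}\|^p\ge\mathbb E\|F_{b-1}x_{n_{b-1}}\|^p.
$$

Chaining these inequalities gives $\mathbb E\|x_n\|^p\ge\|F_0x_0\|^p$ for all $x_0$, so $\sigma_1(F_0)\le v_n^{1/p}$. The recursion also gives

$$
\Psi=C_N^{1/t}\cdots C_1^{1/t}F_0.
$$

The inequality of Horn (1950) states that $\prod_{i\le l}\sigma_i(XY)\le\prod_{i\le l}\sigma_i(X)\sigma_i(Y)$ for all square matrices $X,Y$ and all $l$. Therefore

$$
\prod_{i\le l}\sigma_i(\Psi)\le v_n^{l/p}\prod_{b=1}^N\prod_{i\le l}\lambda_i(C_b)^{1/t},\qquad1\le l\le s.
$$

Set $w_{s+1}=0$. Raise the $l$th inequality to the nonnegative power $(w_l-w_{l+1})t/N$ and multiply over $l$. Since $t/p=1/(p-1)$, the result is

$$
v_n^{1/(N(p-1))}\ge\prod_{b=1}^N\Big[\prod_{i\le s}\Big(\frac{a_i}{\lambda_i(C_b)}\Big)^{w_i}\Big]^{1/N}.
$$

This implies (3.3). ∎

### A.2 The sampling construction

**Proof of Proposition 3.3.** Write a singular value decomposition as $\Psi=\sum_{i\le s}\sigma_iu_ig_i^\top$. For $0\le k\le n$, define

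$$
z_{k,i}=A_{k-1}\cdots A_0\,g_i,\qquad
y_{k,i}^\top=\sigma_i^{-1}u_i^\top A_{n-1}\cdots A_k,\qquad
K_k=\ker(A_{n-1}\cdots A_k),
$$

where an empty product is the identity. Then $y_{k,i}^\top z_{k,j}=\delta_{ij}$ and $K_n=\{0\}$. For $k<n$, the rank-one matrices $T_{k,i}=z_{k+1,i}\,y_{k,i}^\top$ satisfy

$$
T_{k,i}z_{k,j}=\delta_{ij}z_{k+1,i},\qquad T_{k,i}K_k=\{0\},\qquad A_kK_k\subseteq K_{k+1}.\tag{A.1}
$$

*The sampler.* Draw $S_b$ at step $(b-1)L$, the first step of block $b$. For a step $k$ in block $b$, let

$$
\widetilde R_k=
\begin{cases}
\sum_{i\in S_b}T_{k,i}/\pi_{b,i},&k=(b-1)L,\\[2pt]
\sum_{i\in S_b}T_{k,i},&\text{otherwise},
\end{cases}
\qquad
D_k=A_k-\mathbb E[\widetilde R_k\mid\mathcal F_k].
$$

Here $\mathcal F_k$ is generated by all draws made before step $k$. Thus $D_k$ is a function of $J_b$ at the first step of the block, and of $S_b$ at its other steps.

Fix an orthonormal basis $f_{k,1},\dots,f_{k,d}$ of $\mathbb R^d$ that contains a basis of $K_{k+1}$. Using a fresh independent draw, set

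$$
R_k=
\begin{cases}
\widetilde R_k/(1-\varepsilon),&\text{with probability }1-\varepsilon,\\[2pt]
(d/\varepsilon)\,f_{k,j}f_{k,j}^\top D_k,&\text{with probability }\varepsilon/d\text{ for each }j\in[d].
\end{cases}
$$

Call the second case a *correction*. Every outcome has rank at most $r$, and

$$
\mathbb E[R_k\mid\mathcal F_k]=\mathbb E[\widetilde R_k\mid\mathcal F_k]+D_k=A_k.
$$

*The product.* By (A.1), $D_kK_k=A_kK_k\subseteq K_{k+1}$. Each $f_{k,j}f_{k,j}^\top$ maps $K_{k+1}$ into itself. So every outcome of $R_k$ maps $K_k$ into $K_{k+1}$.

Let $Z_k$ be the set of $i\in[s]$ that belong to every $S_b$ drawn before step $k$. At the first step of block $b$ we have $Z_k\subseteq J_b$, and at its other steps $Z_k\subseteq S_b$. In both cases,

$$
\mathbb E[\widetilde R_k\mid\mathcal F_k]\,z_{k,i}=z_{k+1,i}=A_kz_{k,i}\qquad(i\in Z_k).
$$

Hence $D_kz_{k,i}=0$ for $i\in Z_k$.

Initially, $x_0\in\sum_{i\le s}(g_i^\top x_0)z_{0,i}+K_0$. By induction, $x_k\in\operatorname{span}\{z_{k,i}:i\in Z_k\}+K_k$. A correction therefore sends $x_k$ into $K_{k+1}$, which forces $x_n=0$. If no correction occurs, (A.1) and $z_{n,i}=\sigma_iu_i$ give

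$$
x_n=(1-\varepsilon)^{-n}\sum_{i\in Z_n}\frac{\sigma_i\,g_i^\top x_0}{P_i}\,u_i.
$$

The event that no correction occurs has probability $(1-\varepsilon)^n$ and is independent of the sets. Also $\mathbb P(i\in Z_n)=P_i$. The $u_i$ are orthonormal, and the $\ell_2$ norm is at most the $\ell_p$ norm, so

$$
\mathbb E\|x_n\|^p\le(1-\varepsilon)^{-n(p-1)}\sum_{i\le s}\sigma_i^pP_i^{1-p}\,|g_i^\top x_0|^p.
$$

Now $\sigma_i^p=a_i^{N(p-1)}$ and $\sum_i|g_i^\top x_0|^p\le d^{1-p/2}\|x_0\|^p$. This proves (3.4).

*The memory constraint.* For $k$ in block $b$,

$$
(b-2)L+1\le k+1-L\le(b-1)L.
$$

Thus $\mathcal F_{k+1-L}$ determines $J_b$ and contains no draw from block $b$. The matrix $R_k$ is a function of $J_b$, $S_b$ and the independent draw at step $k$. Hence $\mu_k$ is a function of $J_b$ alone. This proves the claim about $\mathcal S_m$. For $L=1$, the set $J_b$ serves as the state of a machine.

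Finally, suppose the conditional laws of $S_b$ are at most $M'\nu$. Let $\widetilde\nu_k$ be the image of $\nu$ under the map $S_b\mapsto\widetilde R_k/(1-\varepsilon)$. Let $\kappa_{k,J}$ be the law of a correction given $J_b=J$. Then

$$
\mu_k\le M'\widetilde\nu_k+\varepsilon\sum_J\kappa_{k,J},
$$

where $J$ ranges over the possible values of $J_b$. The right side is a deterministic measure of mass at most $M'+2^d\varepsilon$. ∎

### A.3 The limit and its attainment

**Proof of Theorem 4.2.** The theorem of Yamamoto (1967) states that $\sigma_i(A^n)^{1/n}\to|\lambda_i(A)|$ for every $i$. Since $n/N\to L$, the vector $a$ of (3.1) converges to $a^\infty=(|\lambda_i(A)|^{Lt})_i$. For $n\ge d$, the vectors $a$ and $a^\infty$ have the same zero entries, because $\operatorname{rank}A^n$ is the number of nonzero eigenvalues. So for every $0<\delta<1$ and all large $n$,

$$
(1-\delta)a^\infty\le a\le(1+\delta)a^\infty.
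$$

The function $\Gamma_M$ is monotone and positively homogeneous, so $\Gamma_M(a)\to\Gamma_M(a^\infty)$. Consequently the $n$th roots of both bounds in Theorem 4.1 converge to

$$
q_*=\Gamma_M(a^\infty)^{(p-1)/L},
$$

which is the claimed value. In particular, every sampler in the class has $\liminf v_n^{1/n}\ge q_*$.

It remains to attain $q_*$. Put $c_j=q_*+1/j$. Choose a horizon $n_j$ and a sampler from Proposition 3.3, in the class, with $v_{n_j}\le c_j^{n_j}$. Choose $H_j\ge1$ such that this sampler has $v_k\le H_jc_j^k$ for $0\le k\le n_j$.

We concatenate stages, where stage $j$ runs one or more independent copies of the $j$th sampler. The concatenation stays in the class, since independence makes each $\mu_k$ equal to the corresponding conditional law within the current copy. Take the numbers of copies so large that each stage $j\ge2$ begins at a time of at least $j\log H_j$.

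Let $j(k)$ be the stage containing step $k$. Conditioning at the start of each copy gives

$$
v_n^{1/n}\le\Big(H_{j(n)}\prod_{k<n}c_{j(k)}\Big)^{1/n}\le e^{1/j(n)}\cdot\frac1n\sum_{k<n}c_{j(k)}
$$

whenever $j(n)\ge2$. The right side tends to $q_*$. ∎

## Appendix B. Finite-state bounds and constructions

### B.1 The common upper bound

**Proof of Lemma 5.1.** For $0\le\tau<1$, let $E_j(\tau)$ be the span of the eigenvectors of $G_j$ with eigenvalue greater than $\tau$. Let $Q_j(\tau)$ and $Q(\tau)$ be the orthogonal projections onto $E_j(\tau)$ and $E_1(\tau)+\dots+E_m(\tau)$, respectively. Then

$$
C_0:=\int_0^1Q(\tau)\,d\tau\ \succeq\ \int_0^1Q_j(\tau)\,d\tau=G_j.
$$

The ranges of the $Q(\tau)$ are nested. In an orthonormal basis adapted to them, $C_0$ is diagonal, and $\lambda_i(C_0)$ is the length of the set $\{\tau:\operatorname{rank}Q(\tau)\ge i\}$.

List the eigenvalues of all the $G_j$ together as $\gamma_1\ge\dots\ge\gamma_{md}$. The rank of $Q(\tau)$ is at most the number of these that exceed $\tau$. Hence $\operatorname{rank}Q(\tau)\ge i$ forces $\tau<\gamma_i$, and so $\lambda_i(C_0)\le\gamma_i\le1$.

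Put $i\in[d]$ in group $j$ if the entry $\gamma_i$ came from $G_j$. The eigenvalues of $C_0$ in group $j$ then have sum at most $\operatorname{tr}G_j\le r$. Take $C=C_0+(\delta/d)I$. Its eigenvalues lie in $(0,1+\delta]$, and its group sums are at most $r+\delta\le(1+\delta)r$. ∎

### B.2 The entropy formula

**Proof of Theorem 5.2.** *Lower bound.* For a sampler in $\mathcal S_m$, the left side of (3.2) takes at most $m$ values. Each lies between $0$ and $I$ and has trace at most $r$. By Lemma 5.1, Proposition 3.2 applies with

$$
\mathcal K=\{C\succ0:(\lambda_i(C))_i\in(1+\delta)\mathcal P_m\}.
$$

For every nonincreasing probability vector $w$ supported on $[s]$, it gives

$$
v_n^{1/(N(p-1))}\ge(1+\delta)^{-1}e^{h_m(w)}\prod_ia_i^{w_i}.
$$

Such vectors suffice in the supremum defining $\Lambda_m(a)$. Indeed, mass outside $[s]$ makes the product zero. Sorting $w$ leaves $h_m(w)$ unchanged and, since $a$ is nonincreasing, cannot decrease the product. Letting $\delta\downarrow0$ proves the first inequality of (5.1).

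*Choice of groupings.* Fix $c>\Lambda_m(a)$. We claim that the convex hull of $\{(\log\pi_i)_{i\le s}:\pi\in\mathcal P_m\}$ meets the open orthant

$$
\{z\in\mathbb R^s:z_i>\log(a_i/c)\text{ for all }i\}.
$$

Otherwise, a nonzero vector $w$ separates the two sets, taking its larger values on the orthant. It is bounded below on the orthant, so it is nonnegative, and we may normalize it to sum to one. Then

$$
\sum_{i\le s}w_i\log\pi_i\le\sum_{i\le s}w_i\log(a_i/c)\qquad\text{for all }\pi\in\mathcal P_m.
$$

This says that $e^{h_m(w)}\prod_ia_i^{w_i}\ge c$, a contradiction.

By Carathéodory's theorem, there are $\pi^{(1)},\dots,\pi^{(K)}\in\mathcal P_m$ with $K\le d+1$, and positive weights $\theta_l$ with sum one, such that

$$
\prod_{l=1}^K\big(\pi_i^{(l)}\big)^{\theta_l}\ge a_i/c\qquad(i\le s).
$$

For each $\pi^{(l)}$, fix a grouping as in the definition of $\mathcal P_m$ and restrict it to $[s]$.

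*Upper bound.* Use $K$ consecutive runs, the $l$th consisting of $\lceil\theta_lN\rceil$ blocks, and stop after $N$ blocks in total.

- In the first block of run $l$, take $S_b=\{I\}$, where $I$ is uniform on $[s]$ and independent of the past. Let $J_{b+1}$ be the group containing $I$ in the $l$th grouping.
- In the other blocks of the run, draw $S_b\subseteq J_b$ with inclusion probabilities $\pi_i^{(l)}$ and $|S_b|\le r$. Keep $J_{b+1}=J_b$.

This is a selection scheme in which every $J_b$ takes at most $m$ values. At most $\theta_lN$ blocks use $\pi^{(l)}$, so

$$
P_i\ge s^{-K}\prod_l\big(\pi^{(l)}_i\big)^{\theta_lN}\ge d^{-(d+1)}(a_i/c)^N.
$$

Apply Proposition 3.3, and let $\varepsilon\downarrow0$ and $c\downarrow\Lambda_m(a)$. Since $(d+1)(p-1)+1-p/2\le d+1$, this completes the proof of (5.1).

*The limit.* The function $\Lambda_m$ is monotone and positively homogeneous. So the argument of Appendix A.3 applies with $\Lambda_m$ in place of $\Gamma_M$, and gives (5.2) and attainment. For $L=1$, the samplers used and their concatenations are $m$-state machines. ∎

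**Proof of Corollary 5.3.** We may assume $a\ne0$. Write $|a|=\sum_ia_i$.

*Part 1.* Point masses $w$ give $\Lambda_m(a)\ge\max_ia_i$. For $w=a/|a|$ and any $\pi$ in the closure of $\mathcal P_m$, the arithmetic–geometric mean inequality gives

$$
\prod_{a_i>0}\Big(\frac{\pi_i}{a_i}\Big)^{w_i}\le\frac1{|a|}\sum_{a_i>0}\pi_i\le\frac{mr}{|a|}.\tag{B.1}
$$

Hence $\Lambda_m(a)\ge|a|/(mr)$.

If $c>\max\{\max_ia_i,\ell/r\}$, a small increase of the entries of $a/c$ gives some $\pi\in\mathcal P_m$. For every $w$ we then have $e^{h_m(w)}\prod_ia_i^{w_i}\le\prod_i(a_i/\pi_i)^{w_i}\le c$.

*Part 2.* An equal split gives equality by part 1. Conversely, suppose $\Lambda_m(a)=|a|/(mr)$. The left side of (B.1) then has supremum $mr/|a|$, which is attained on the compact closure of $\mathcal P_m$. Equality in (B.1) forces $\pi_i=mr\,a_i/|a|$ whenever $a_i>0$. The grouping of this $\pi$ has all $a$-sums at most $|a|/m$, so they are all equal.

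*Part 3.* The function $h_m$ is symmetric, and it is concave as an infimum of linear functions. Its maximum is therefore attained at the uniform vector. For uniform $w$, the best $\pi$ on a nonempty group of size $d_j$ is constant and equal to $\min\{1,r/d_j\}$. Hence

$$
\log\Lambda_m(1,\dots,1)=\min_{d_1+\dots+d_m=d}\ \sum_j\frac{d_j}{d}\log\max\{1,d_j/r\}.
$$

The function $x\mapsto x\log\max\{1,x/r\}$ is convex on $[0,\infty)$, so balanced sizes minimize the sum. ∎

### B.3 Time-independent rules

**Proof of Proposition 5.4.** A fixed similarity changes neither ranks nor growth factors, so work in real Jordan coordinates. Write $A=D+U$, where $U$ contains the Jordan links and $D$ is block diagonal. The blocks of $D$ are real scalars and multiples of $2\times2$ rotations. Rescaling along the chains leaves $D$ unchanged and makes $U$ as small as we wish. The groups of eigenvalues correspond to groups of coordinates that respect the blocks of $D$.

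Choose $c'$ with $\max\{\rho(A)^t,\ell/r\}<c'<c$. Choose $\pi_i\in(0,1)$, equal within each rotation block, with $\pi_i\ge|\lambda_i|^t/c'$ and with every group sum less than $r$. Here $\lambda_i$ is the eigenvalue attached to coordinate $i$. Fix $\varepsilon>0$ so small that the numbers $\pi_i/(1-\varepsilon)$ are at most one and have group sums at most $r$.

In state $j$, draw a set $S$ as follows.

- With probability $1-\varepsilon$, draw a subset of group $j$ of size at most $r$, with inclusion probabilities $\pi_i/(1-\varepsilon)$. Stay in state $j$.
- With probability $\varepsilon$, draw $i$ uniformly from $[d]$. If $i$ lies outside group $j$, take $S=\{i\}$ and move to the state of its group. Otherwise take $S=\varnothing$ and stay in state $j$.

The inclusion probability $\pi_{j,i}$ equals $\pi_i$ inside group $j$ and $\varepsilon/d$ outside it. The matrix

$$
R=\sum_{i\in S}\pi_{j,i}^{-1}\,e_ie_i^\top A
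$$

has mean $A$ and rank at most $r$, and its range is supported on the group of the new state. With $W_j=\operatorname{diag}(\pi_{j,i}^{-1/t})_i$, we have

$$
\mathbb E\|Rx\|_p^p=\|W_jAx\|_p^p.
$$

Suppose $x$ is supported on group $j$. Then $\|W_jDx\|_p\le(c')^{1/t}\|x\|_p$, because $D$ is diagonal or $p=2$. The matrices $W_j$ do not depend on $U$. Taking $U$ small enough therefore gives $\|W_jAx\|_p\le c^{1/t}\|x\|_p$ for all $j$ and all such $x$.

After the first step, the iterate is always supported on the group of the current state. Hence

$$
\mathbb E\|x_n\|_p^p\le c^{(p-1)(n-1)}\,\mathbb E\|x_1\|_p^p,\qquad n\ge1.
$$

Equivalence of norms on $\mathbb R^d$ shows that the growth factor is at most $c^{p-1}$. ∎
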